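\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\cond}[1]{\medskip\noindent\emph{#1}}

\title{Causally interpretable meta-analysis\\ when trials are selected on their results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Methods for transporting inferences from randomized trials to a target population usually assume that the trials are not available because of what they found. We let availability depend, through an unknown and unrestricted rule, on a list of statistics computed in the trials. Such selection disturbs two observed data implications: covariate balance within trials and equality of conditional treatment effects across trials. We show that the disturbance can be used to undo the selection. Given the usual rates for estimating regression functions, we obtain a necessary and sufficient condition for root-$n$ inference on the target effect, the efficiency bound in closed form, and an estimator that attains it. When selection acts on unadjusted results, one trial with a prognostic covariate suffices. When it acts on covariate-adjusted results and all baseline data, one trial never suffices, but two trials with common covariate support do exactly when their residual variance functions are not proportional. Under a further condition, inference remains valid under exponentially rare selection, which can make the reported estimates inconsistent. The results require no model for the rule, no replication studies, and only a fixed number of trials.
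\end{abstract}

\section*{Introduction}

A causally interpretable meta-analysis uses individual participant data from several trials to estimate a treatment effect in a population that matters for a decision. Dahabreh, Petito, Robertson, Hern\'an and Steingrimsson \cite{source} showed that this is possible when the conditional average treatment effect is shared by the trials and the target population. Their sampling model, like that of later work on efficient estimation \cite{dahabreh2023,su}, treats each available trial as a random sample from its underlying population. The model fails if a trial is more likely to be published, or its data to be shared, when its results are favorable.

Trials of antidepressants are a well-documented example. Of 74 studies registered with the US Food and Drug Administration, 37 of the 38 with positive results were published, whereas 22 of the other 36 were not \cite{turner}. Meta-analyses of individual participant data face the same problem, and data sharing adds a second stage of selection \cite{ahmed}. Standardizing to a target population does not remove the resulting bias. Existing corrections model or bound the selection rule, or learn a common rule from many studies. A typical synthesis has only a few trials, and each may have reached the analyst by a different route.

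Individual participant data offer another approach. In a large trial, the error of the crude mean difference $T$ has two nearly independent parts. One is the chance imbalance $I$ in measured prognostic factors, which has mean zero by randomization and contributes a share $\rho^2$ of the variance. Covariate adjustment uses $T-I$. The \emph{over-adjusted} estimator $T-I/\rho^2$ is also unbiased, and it is uncorrelated with $T$. In the normal approximation, its distribution is therefore unchanged by any selection on $T$. This argument fails if the investigators looked at an adjusted analysis, as they often do. We will see that a second trial can then supply the missing information, through the equality of conditional effects that was proposed in \cite{source} as a falsification test.

In this paper, we determine exactly when a collection of trials supports root-$n$ inference under unknown selection on a given list of statistics, and at what cost in precision. We propose an efficient estimator, extend it to exponentially rare selection, and discuss violations of the conditions. Proofs are in the eAppendices.

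\section*{Causal quantities of interest}

Let $S=1,\dots,m$ index the trials and let $S=0$ denote the target population. The data $O$ of a trial participant comprise baseline covariates $X$, assignment $Z\in\{0,1\}$, the outcome $Y\in[0,1]$, and possibly other outcomes. Only $X$ is measured in the target sample. With $Y^z$ denoting potential outcomes, we wish to estimate
\[
\psi=\E[Y^1-Y^0\mid S=0].
\]

Source $s$ contributes $n_s=\pi_sn$ individuals, and trial $s$ assigns a fraction $e_s$ of them to treatment. The fractions $\pi_s,e_s\in(0,1)$ are fixed. We call each trial arm, and the target sample, a \emph{cell}, and let $n$ grow through the values for which all cell sizes are even integers. Before selection, individuals are independent and are identically distributed within cells. We write $P$ for their laws, $\E_s$ for expectation over a randomly chosen member of source $s$, and $f_s$ for the covariate density in that source. For trial participants, define
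\begin{gather*}
\mu_{sz}(x)=\E_s[Y\mid X=x,Z=z],\qquad D=\frac{Z}{e_S}-\frac{1-Z}{1-e_S},\\
R=D\{Y-\mu_{SZ}(X)\},\qquad v_s(x)=\E_s[R^2\mid X=x].
\end{gather*}
We call $v_s$ the residual variance function of trial $s$. The letters $C$ and $c$ denote positive constants.

The analyst sees the data only on an event $A$, so the relevant distribution is conditional on $A$. For example, $A$ may be the event that exactly these $m$ trials, from a larger set of independent trials, were published and shared, and that $Y$ was the outcome chosen for pooling.

\section*{Identification when the trials are selected}

\subsection*{Identifiability conditions}

\cond{C1. Consistency and randomization:} In each trial, $Y=Y^Z$ and assignment is completely randomized. In particular, $X$ has density $f_s$ in both arms before selection.

\cond{C2. Conditional exchangeability in measure:} For some function $\tau$, $\E_s[Y^1-Y^0\mid X]=\tau(X)$ for $s=0,\dots,m$. The control means $\mu_{s0}$ may differ freely between trials.

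\cond{C3. Positivity:} $f_0\le C\sum_{s\ge1}f_s$, and $v_s\ge c$ in every trial.

\medskip
These are versions of the conditions in \cite{source,dahabreh2023}, with \emph{C2} imposed on the whole support of each source. They imply $\mu_{s1}-\mu_{s0}=\tau$ and $\psi=\E_0[\tau(X)]$.

To describe selection, let $T_s\in\mathbb R^{k_s}$ be the \emph{report} of trial $s$: the statistics, published or not, that may have affected availability. Call a trial \emph{open} if availability may also depend on its individual baseline data, and \emph{closed} otherwise. The \emph{record} consists of all $(X_i,Z_i)$ in the open trials, together with
\[
W_s=n_sT_s+\sigma_n\xi_s,\qquad s=1,\dots,m,
\]
where the $\xi_s$ are standard normal vectors, independent of each other and of the data.

\cond{C4. Selection on the record:} Given the data and the $\xi_s$, the probability of $A$ is a measurable function $w_n$ of the record. We call $w_n$ the \emph{rule}.

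\cond{C5. Regular reports:} Fix a sequence $L_n\to\infty$ with $L_n=o(\sqrt n)$, and call events of probability $o(e^{-L_n})$ before selection \emph{negligible}. Up to a nonrandom additive term,
\[
n_sT_s=\sum_{i:S_i=s}t_s(O_i)+\Delta_{sn},
\]
where $t_s$ is bounded and has mean zero in each arm. Outside a negligible event, $|\Delta_{sn}|$ is bounded by a sequence that is $o(\sigma_n/\sqrt{L_n})$. Finally, $\sigma_n^2/\log n\to\infty$ and $\sigma_n=o(\sqrt n)$.

\medskip
The rule need not be monotone, smooth, common to the trials, or independent across them. The noise expresses that reports have finite precision. Some such limit is needed, because one exact real number can encode a whole dataset. The noise is of smaller order than the standard error, and the analyst needs neither $W_s$ nor $\sigma_n$. A rule defined by finitely many significance thresholds differs from its noisy version only on an event of vanishing probability. Our results therefore cover such rules exactly as stated whenever $\Pr[A]$ stays away from zero.

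Any asymptotically linear report with a bounded influence function satisfies \emph{C5} for some $\sigma_n$ and some slowly growing $L_n$. Sample totals, including the crude mean difference, satisfy it with $\sigma_n=\log n$ and any $L_n=o(\sqrt n)$.

\subsection*{Observed data implications}

Selection on the reports can imitate a reweighting of the individuals in trial $s$ by $1+\epsilon\lambda_s^\top t_s$, for any $\lambda=(\lambda_1,\dots,\lambda_m)$. Define
\[
\kappa_s^\lambda(x)=\E_s[(\lambda_s^\top t_s)D\mid X=x],\qquad
\beta_s^\lambda(x)=\E_s[(\lambda_s^\top t_s)R\mid X=x].
\]
To first order, the reweighting separates the covariate densities of the two arms by $\epsilon\kappa_s^\lambda f_s$ and changes the conditional mean difference by $\epsilon\beta_s^\lambda$. Using precision weights, put
\[
\omega_s=\frac{\pi_sf_s}{v_s},\qquad \omega=\sum_{s\ge1}\omega_s,\qquad
\bar\beta^\lambda=\frac1\omega\sum_{s\ge1}\omega_s\beta_s^\lambda,
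\]
and, integrating over $\{\omega>0\}$,
\begin{align}
B(\lambda)&=\int f_0\,\bar\beta^\lambda,\label{eq:B}\\
Q(\lambda)&=\sum_{s\text{ closed}}\pi_se_s(1-e_s)\E_s[(\kappa_s^\lambda)^2]
+\int\sum_{s\ge1}\omega_s(\beta_s^\lambda-\bar\beta^\lambda)^2.\label{eq:Q}
\end{align}
The linear form $B$ is the bias that selection induces in a precision-weighted analysis. The quadratic form $Q$ measures the evidence that selection leaves in the data. Its first term is covariate imbalance. Its second is a population version of Cochran's heterogeneity statistic, computed within levels of $X$. We write $B(\lambda)=d^\top\lambda$ and $Q(\lambda)=\lambda^\top M\lambda$, with $M$ symmetric.

\subsection*{Identification and the efficiency bound}

Without selection, the efficiency bound for $\psi$ is $V_0=\Var_0\{\tau(X)\}/\pi_0+\int f_0^2/\omega$ \cite{su}. We will show that under selection it is
\begin{equation}\label{eq:V}
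V=V_0+\sup_\lambda\{2B(\lambda)-Q(\lambda)\}.
\end{equation}
This quantity is finite if and only if
\begin{equation}\label{eq:criterion}
Q(\lambda)=0\quad\text{implies}\quad B(\lambda)=0.
\end{equation}
In words, every distortion that biases the target effect must also disturb one of the observed data implications. When \eqref{eq:criterion} holds, $M\lambda^*=d$ has a solution, and $V=V_0+B(\lambda^*)=V_0+Q(\lambda^*)$.

Call a lower confidence limit $\ell_n$ \emph{selection-proof} at level $1-\alpha$ if
\[
\liminf_n\ \Pr\nolimits_{P_n}[\ell_n\le\psi(P_n)\mid A]\ge1-\alpha
\]
for every local perturbation $P_n$ of $P$ and every sequence of rules under which $\Pr_{P_n}[A]$ stays away from zero. Local perturbations are the usual changes of order $n^{-1/2}$ that preserve \emph{C1} through \emph{C3}; eAppendix A defines them. Let $q=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{thm:lower}
Under conditions C1 through C5, every selection-proof limit satisfies, at $P$ and with no selection,
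\[
\limsup_n\ \Pr[\ell_n>\psi-u/\sqrt n]\le\Phi(u/\sqrt V-q)\qquad\text{for every }u>0.
\]
The same holds for upper limits. If \eqref{eq:criterion} fails, the right side equals $\alpha$ for all $u$, so selection-proof inference at the root-$n$ rate is impossible.
\end{theorem}

The proof uses only rules that select each trial independently on its own record. Theorem \ref{thm:upper} will show that the bound is attained against rules of any form. We first evaluate it in two cases, assuming in both that the trials have a common covariate support.

\subsection*{Selection on unadjusted results}

\begin{corollary}\label{cor:crude}
Suppose that every trial is closed and reports its crude mean difference. Then $V<\infty$ if and only if $(1-e_s)\mu_{s1}+e_s\mu_{s0}$ is nonconstant in some trial, or $v_1,\dots,v_m$ are not all proportional. If $m=1$, $f_0=f_1$ and $\tau$ is constant, then
\[
V=\frac{V_0}{\rho^2}=\frac{1-\rho^2}{\rho^2}\,V_{\rm crude},
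\]
where $V_{\rm crude}/n$ is the variance of the crude difference and $\rho^2=1-V_0/V_{\rm crude}$.
\end{corollary}

Thus a prognostic covariate in one trial makes the bound finite for the whole collection. In the single-trial case, if $\rho^2>1/2$, the selection-proof estimator is more precise than the crude difference would have been without selection.

\subsection*{Selection on adjusted results}

By an \emph{adjusted estimator} of a trial's own average effect we mean one whose influence function is $R$ plus a function of $(X,Z)$. This class includes the crude difference, analysis of covariance, and efficient augmented estimators \cite{tsiatis}. For a subgroup estimator, $R$ is multiplied by a constant times the subgroup indicator.

\begin{corollary}\label{cor:adjusted}
Suppose that every trial is open and reports a nonempty finite list of adjusted estimators. Then $V$ does not depend on the lists, and $V<\infty$ if and only if $v_1,\dots,v_m$ are not all proportional. If the distribution of $v_1(X)/v_2(X)$ has no atoms, $V$ remains finite when any finite number of subgroup estimators is added to each report.
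\end{corollary}

In the first case, the analyst need not know which adjustments the investigators tried. Each trial alone has $V=\infty$, yet two trials together can have $V<\infty$. The reason is that selection inflates the conditional effect in trial $s$ in proportion to $v_s(x)$. A real effect has the same shape in every trial, so it can be distinguished from inflation whose shape varies.

For binary outcomes and equal allocation ratios, trials with the same conditional risks have the same $v_s$. The information therefore comes from differences in baseline risk, which exchangeability in measure permits and exchangeability in mean forbids. It can be costly to rely on this information alone. Take two equally sized 1:1 trials of an ineffective treatment, with two strata that are equally common in every population. If the risks are $(0.05,0.30)$ in one trial and $(0.20,0.40)$ in the other, \eqref{eq:V} gives $V/V_0\approx19.5$.

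\section*{Estimation \& Inference}

\subsection*{An efficient estimator}

Suppose that \eqref{eq:criterion} holds. Using a star for evaluation at $\lambda^*$, define
\begin{equation}\label{eq:weights}
a_s=-I(s\text{ closed})\,e_s(1-e_s)\kappa_s^*,\qquad
b_s=\frac{1}{v_s}\Big(\frac{f_0}{\omega}-\beta_s^*+\bar\beta^*\Big).
\end{equation}
Split every cell in half, and evaluate each individual using functions fitted on the other half of the data \cite{dml}. The estimator is $\widehat\psi=n^{-1}\sum_i\widehat U_i$, where
\begin{equation}\label{eq:estimator}
\widehat U_i=\begin{cases}
\widehat\tau(X_i)/\pi_0,&S_i=0,\\[2pt]
D_i\big[\widehat b_s(X_i)\{Y_i-\widehat\mu_{s0}(X_i)-Z_i\widehat\tau(X_i)\}+\widehat a_s(X_i)\big],&S_i=s\ge1.
\end{cases}
\end{equation}
Let $\widehat V$ be the average squared deviation of the $\widehat U_i$ from their cell means. Setting $\lambda^*=0$ gives an estimator of the form studied in \cite{su}. The additional terms are falsification statistics, scaled to make $\widehat\psi$ asymptotically uncorrelated with every report.

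\cond{C6. Estimation of nuisance functions:} The estimates of $\tau$, $\mu_{s0}$, $a_s$ and $b_s$ are uniformly bounded. Outside a negligible event, their $L^2(f_s)$ errors in each trial are at most $\delta_n=o(n^{-1/4})$.

\medskip
This condition concerns the behavior of the fitting methods \emph{without} selection. For slowly growing $L_n$, it is the familiar $o_P(n^{-1/4})$ requirement. The weights \eqref{eq:weights} are built from $\Pr[S=s\mid X]$, $v_s$, and the regressions of $t_sD$ and $t_sR$ on $X$. When $M$ is nonsingular, bounded plug-in estimates that respect \emph{C3} inherit the rates of these components. If, in addition, $X$ takes finitely many values and the $t_s$ are known, stratum averages satisfy \emph{C6} for every $L_n=o(\sqrt n)$, by Hoeffding's inequality.

\begin{theorem}\label{thm:upper}
Suppose that C1 through C6 and \eqref{eq:criterion} hold. Uniformly over all rules with $\Pr[A]\ge e^{-L_n}$,
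\[
\sup_x\Big|\Pr\Big[\sqrt{n/\widehat V}\,(\widehat\psi-\psi)\le x\ \Big|\ A\Big]-\Phi(x)\Big|\longrightarrow0,
\]
and $\widehat V\to V$ in probability given $A$. The Wald limits $\widehat\psi\pm q(\widehat V/n)^{1/2}$ are selection-proof and attain the bound in Theorem \ref{thm:lower}.
\end{theorem}

The rule is never estimated. The theorem allows selection that moves the reports by order $\sqrt{L_n}$ standard errors.

\subsection*{Exponentially rare selection}

Stronger selection can move the reports by a fixed amount, and the linear correction \eqref{eq:estimator} may then be inadequate. In this subsection, all trials are closed and the reports are totals of known functions:
\[
W_s=\sum_{i:S_i=s}t_s(O_i)+(\log n)\xi_s,\qquad |t_s|\le H.
\]
Here $t_s$ need not be centered, and we assume that its average within-arm covariance matrix is nonsingular. The crude difference corresponds to $t_s=DY$.

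Let $P^\theta$ be obtained by reweighting each arm of trial $s$ in proportion to $\exp(\theta_s^\top t_s)$. We measure the strength of selection by the unique $\theta=\theta(W)$ for which $W$ equals the $P^\theta$-mean of the totals plus $(\log n)^2\theta$.

A \emph{check} is a known vector $F$ of continuously differentiable functions of finitely many cell means of bounded variables, defined at every $P^\theta$, with $F(P)=0$. It has \emph{reach} $\Theta$ if $\theta\mapsto F(P^\theta)$ has an injective derivative at zero and no zero with $0<|\theta|\le2\Theta$. Two examples, both with $V<\infty$, are verified in eAppendix D.
\begin{enumerate}
\item[(a)] Let $X$ take finitely many values and let $M$ be nonsingular. The between-arm differences in stratum frequencies and the between-trial differences in stratum effects form a check with positive reach.
\item[(b)] Let the reports be crude differences. Suppose each trial has a known bounded prognostic score $p_s(X)$ such that $\E_s[p_s(X)\mid Y,Z]$ is nondecreasing in $Y$ in both arms and nonconstant in at least one. The between-arm differences in mean score form a check with \emph{every} reach.
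\end{enumerate}

Given a check, we proceed in three steps.
\begin{enumerate}
\item Set aside a pilot of size $n_*\sim n/\log n$, with the original cell proportions. Let $\widehat\theta$ be a shortest vector $l$ for which the pilot, weighted by $\exp(-l_s^\top t_s)$, gives $|F|\le(\log n)^2/\sqrt n$.
\item Independently accept each remaining trial participant with probability $\exp(-\widehat\theta_s^\top t_s-H|\widehat\theta|)$. Accept all remaining members of the target sample.
\item Let $n'$ be the largest permitted sample size not exceeding $e^{-2H|\widehat\theta|}(n-2n_*)$. Retain the first accepted individuals in each cell to form a dataset of size $n'$ with the original proportions. Apply \eqref{eq:estimator} to it, obtaining $\widetilde\psi$ and $\widetilde V$.
\end{enumerate}
If a step cannot be carried out, the output is arbitrary.

\begin{theorem}\label{thm:rare}
In this setting, suppose that C1 through C4 and \eqref{eq:criterion} hold, that C6 holds with $L_n=(\log n)^5$, and that the check has reach $\Theta$. Consider any sequence of rules with $\Pr[A]>0$ and $\Pr[|\theta(W)|\le\Theta\mid A]\to1$. Given $A$,
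\[
\sqrt{n'/\widetilde V}\,(\widetilde\psi-\psi)\rightsquigarrow N(0,1),\qquad
\widetilde V=V+o_P(1),\qquad n'/n\ge e^{-2H\Theta}-o_P(1).
\]
For some $c>0$, this covers every sequence of rules with $\Pr[A]\ge e^{-cn}$. If $\log\Pr[A]=o(n)$, then $n'/n\to1$ in probability and the bound $V$ is attained.
\end{theorem}

The procedure does not use $\Theta$. In example (b), it gives root-$n$ inference even if every available trial overstates its effect by a fixed amount, provided the reports stay away from the extremes of their possible ranges.

\section*{Violations of the conditions}

\paragraph{An incomplete report.} Condition \emph{C4} is a substantive assumption. There is evidence, for example, that baseline balance tables affect publication \cite{snyder}. Investigators concerned about this should add the table entries to the report, or treat the trial as open. Formula \eqref{eq:V} gives the cost of each enlargement, so a nested sequence of records provides a sensitivity analysis. Fabricated data, outcome-dependent exclusion of participants, and early stopping are outside our model.

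\paragraph{Residual effect modification.} Following \cite{source}, let $u(s;X)$ be the conditional effect in the target population minus that in trial $s$. For fixed weights with $\sum_s\pi_sf_sb_s=f_0$, the mean of the estimator before selection is $\psi-\sum_s\pi_s\E_s[b_s(X)u(s;X)]$. Because the weights \eqref{eq:weights} can be large and negative, protection against selection can increase sensitivity to \emph{C2}. Our results do not address selection among trials whose true conditional effects differ.

\section*{Discussion}

The observed data implications of a causally interpretable meta-analysis determine how much can be learned when its trials are selected on their results. Condition \eqref{eq:criterion} says when root-$n$ inference survives, and \eqref{eq:V} gives its precision. To our knowledge, neither these results nor the use of a second trial in Corollary \ref{cor:adjusted} has appeared before.

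Classical approaches to publication bias specify a selection model \cite{hedges} or bound the bias given the fraction of missing studies \cite{copas}. Andrews and Kasy \cite{ak} identify a common rule nonparametrically from a population of studies, using either replications or independence between effects and standard errors. The work closest in purpose is that of Kasumi, Nakano and Hoshino \cite{kasumi}, who address publication and transport together by using control-arm means as an instrument anchored in external data. In our setting the number of trials is fixed, each can have its own rule, and no outcome data are needed from outside the trials. In exchange, we need individual participant data and condition \emph{C2}. Baseline imbalance has long been examined in systematic reviews \cite{trowman}, and known independences have been used to correct the selection of individuals \cite{evans}.

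Several of our tools are borrowed. Separating a Gaussian vector from the statistic used for selection is standard in selective inference \cite{lee,rasines}, and Tian and Taylor \cite{tian} prove central limit theorems under selection smoothed by added noise. Our noise is asymptotically negligible and supplies no information. The geometry of testable restrictions is described by Chen and Santos \cite{chen}, and efficiency for data sources that differ by parametric tilts is studied in \cite{li}. Lemma \ref{lem:local} uses the classical Fourier method for conditional limit theorems \cite{holst}.

Our results concern large trials with bounded outcomes and complete randomization, and we have not studied finite-sample performance. The normal approximation may be poor when $M$ is nearly singular. When \eqref{eq:criterion} fails, inference at slower rates may still be possible. Collections of many small trials, and designs that balance covariates by stratification, need separate treatment.

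\section*{eAppendix A\quad The lower bound}

Write $\langle g,h\rangle=\sum_{s=0}^m\pi_s\E_s[gh]$, $\|g\|^2=\langle g,g\rangle$, and $\mathbb G_ng=n^{-1/2}\sum_ig(O_i)$. Functions of $O$ may depend on the source. We repeatedly use
\[
\E_s[R\mid X,Z]=0,\qquad \E_s[D\mid X]=0,\qquad
\E_s[D^2\mid X]=\frac1{e_s(1-e_s)},\qquad \E_s[\kappa_s^\lambda]=0.
\]

\paragraph{Local perturbations.} A \emph{score} is a bounded function $h$ with mean zero in every cell such that, for a common function $\delta$,
\[
\E_s[hD\mid X]=0,\qquad \E_s[hR\mid X]=\delta(X),\qquad s=1,\dots,m.
\]
The first equation says that $h_1=\E_s[h\mid X,Z]$ does not depend on $Z$. In the target sample, put $h_1=h$. The local perturbation $P_n$ multiplies each individual's law by $(1+h_1/\sqrt n)\{1+(h-h_1)/\sqrt n\}$. The arms of each trial still share a covariate law. The conditional mean difference is exactly $\tau+\delta/\sqrt n$ in every trial, and we give the target population this conditional effect. Thus \emph{C1} through \emph{C3} are preserved, and
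\[
\sqrt n\{\psi(P_n)-\psi\}\to\dot\psi(h)\equiv\E_0[\delta]+\E_0[\tau h].
\]
The likelihood ratio $\Lambda_n$ of the full sample satisfies
\begin{equation}\label{eq:lan}
\log\Lambda_n=\mathbb G_nh-\|h\|^2/2+o_P(1),\qquad \E[\Lambda_n^2]\le(1+C/n)^n.
\end{equation}

\paragraph{Least favorable scores.} Given a real number $\gamma$ and a vector $\lambda$, put $g=\gamma(\tau-\psi)/\pi_0$ and $r=0$ in the target sample. In trial $s$, put
\begin{equation}\label{eq:gr}
\begin{split}
g&=\Big(\frac{\gamma f_0}{\omega}-\beta_s^\lambda+\bar\beta^\lambda\Big)\frac R{v_s}
-I(s\text{ closed})\,e_s(1-e_s)\kappa_s^\lambda D,\\
r&=-\lambda_s^\top t_s+I(s\text{ open})\,e_s(1-e_s)\kappa_s^\lambda D.
\end{split}
\end{equation}
Both functions are bounded and have mean zero in every cell. For $h=g-r$, direct calculation gives $\E_s[hD\mid X]=0$ and $\E_s[hR\mid X]=\gamma f_0/\omega+\bar\beta^\lambda$. Hence $h$ is a score. Because $\sum_s\omega_s(\beta_s^\lambda-\bar\beta^\lambda)=0$,
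\begin{equation}\label{eq:identities}
\dot\psi(h)=\gamma V_0+B(\lambda),\qquad \|g\|^2=\gamma^2V_0+Q(\lambda).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $u'>u$. If $V<\infty$, take $(\gamma,\lambda)=-(u'/V)(1,\lambda^*)$. Otherwise take $\gamma=0$ and $\lambda$ with $Q(\lambda)=0$ and $B(\lambda)=-u'$. In both cases, \eqref{eq:identities} gives $\dot\psi(h)=-u'$ and $\|g\|=u'/\sqrt V$.

By \emph{C5}, some function $J_{sn}$ of the record of trial $s$ equals $n^{-1/2}\sum_{i:S_i=s}r(O_i)+o_P(1)$. For a constant $N$, use the rule
\[
w_n=\prod_{s=1}^m\min\{1,\exp(J_{sn}-N)\}.
\]
The vector $(\mathbb G_nh,J_{1n},\dots,J_{mn})$ has a Gaussian limit, and its coordinates sum to $\mathbb G_ng+o_P(1)$. By \eqref{eq:lan}, $\Pr_{P_n}[A]=\E[\Lambda_nw_n]$ has a positive limit. Relative to the unselected law under $P$, the selected law under $P_n$ has density $\Lambda_nw_n/\E[\Lambda_nw_n]$.

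Compare this density with $\Lambda_n^*=\exp(\mathbb G_ng-\|g\|^2/2)$. Both sequences are bounded in $L^2$, so their $L^1$ distance converges to its value in the Gaussian limit. In that limit, $e^{mN}\Lambda_nw_n$ increases to a constant multiple of $\Lambda_n^*$ as $N\to\infty$. The limiting distance therefore tends to zero with increasing $N$, by monotone convergence.

Let $E_n=\{\ell_n>\psi-u/\sqrt n\}$. For large $n$, this event implies $\ell_n>\psi(P_n)$. Since $\ell_n$ is selection-proof and $N$ is arbitrary,
\[
\limsup_n\E[I(E_n)\Lambda_n^*]\le\alpha.
\]
If $V=\infty$, then $\Lambda_n^*=1$ and we are done. Otherwise set $\log\eta=\|g\|^2/2-q\|g\|$. The inequality $\{I(E_n)-I(\Lambda_n^*<\eta)\}(\eta-\Lambda_n^*)\le0$ gives
\[
\Pr[E_n]\le\Pr[\Lambda_n^*<\eta]
+\eta^{-1}\big\{\E[I(E_n)\Lambda_n^*]-\E[I(\Lambda_n^*<\eta)\Lambda_n^*]\big\}.
\]
The first term tends to $\Phi(\|g\|-q)$, and the last expectation tends to $\alpha$. Letting $u'\downarrow u$ proves the claim. For upper limits, reverse the signs.
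\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:crude} and \ref{cor:adjusted}]
The influence function $t$ of any adjusted estimator has $\E_s[tR\mid X]=v_s$. Thus $\beta_s^\lambda=l_sv_s$, where $l_s$ is the sum of the coordinates of $\lambda_s$. The second term of \eqref{eq:Q} vanishes exactly when $l_1v_1=\dots=l_mv_m$. A nonzero solution exists exactly when the $v_s$ are all proportional. For such a solution, every $l_s$ is nonzero and $B=l_1\E_0[v_1]\ne0$. When all trials are open, $B$ and $Q$ depend only on the $l_s$. This proves the first part of Corollary \ref{cor:adjusted}.

With subgroup estimators, $\beta_s^\lambda=l_s(X)v_s$, where $l_s$ takes finitely many values. If $Q=0$, then $v_1/v_2=l_2/l_1$ wherever $\bar\beta^\lambda\ne0$. The absence of atoms forces $\bar\beta^\lambda=0$ almost everywhere, so $B=0$.

For the crude difference, $t_s=D(Y-\E_s[Y\mid Z])$. Then $e_s(1-e_s)\kappa_s^\lambda$ is $\lambda_s$ times the centered version of $(1-e_s)\mu_{s1}+e_s\mu_{s0}$. A nonzero solution above therefore has $Q=0$ exactly when all these functions are constant. In the single-trial case of Corollary \ref{cor:crude}, $d=\pi_1V_0$ and $M=\pi_1^2(V_{\rm crude}-V_0)$. Hence $V=V_0+V_0^2/(V_{\rm crude}-V_0)=V_0/\rho^2$.
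\end{proof}

\section*{eAppendix B\quad A central limit theorem under unknown selection}

\begin{lemma}\label{lem:local}
Let $(g_i,t_i)\in\mathbb R\times\mathbb R^k$, $i\le n$, be independent and uniformly bounded, with laws that may depend on $n$. Suppose that their average covariance matrix converges to $\operatorname{diag}(\nu,\Sigma)$, with $\Sigma$ nonsingular. Let $W$ equal $\sum_it_i+\sigma_n\xi$ plus a nonrandom vector, with $\sigma_n$ as in C5. Let $p_n$ be its density and $y=\E[W]$. Then $n^{k/2}p_n(y)$ has a positive limit. Given $W=y$, the variable $G=n^{-1/2}\sum_i(g_i-\E[g_i])$ converges in distribution to $N(0,\nu)$.
\end{lemma}

\begin{proof}
Let $\chi_n$ be the joint characteristic function of $G$ and $n^{-1/2}\sum_i(t_i-\E[t_i])$. By Fourier inversion,
\[
n^{k/2}p_n(y)\E[e^{\mathrm iuG}\mid W=y]
=(2\pi)^{-k}\int\chi_n(u,x)\,e^{-\sigma_n^2|x|^2/(2n)}\,dx.
\]
Fix $u$. The integrand converges pointwise to $\exp(-u^2\nu/2-x^\top\Sigma x/2)$, by Lindeberg's theorem. A variable $\zeta$ with range at most one satisfies $|\E e^{\mathrm i\zeta}|\le e^{-\Var(\zeta)/3}$; to see this, apply $\cos a\le1-a^2/3$ to the difference of two independent copies. For small $\epsilon$ and large $n$, the integrand is consequently bounded by $Ce^{-c|x|^2}$ on $|x|\le\epsilon\sqrt n$. The remaining integral is at most
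\[
n^{k/2}\int_{|x|>\epsilon}e^{-\sigma_n^2|x|^2/2}\,dx,
\]
which tends to zero because $\sigma_n^2/\log n\to\infty$. Apply dominated convergence, and divide by the result for $u=0$.
\end{proof}

\paragraph{Tilting.} To condition on another value $y$, let $K(\theta)=\log\E[e^{\theta^\top W}]$ and reweight by $e^{\theta^\top W-K(\theta)}$. The summands remain independent, the noise acquires mean $\sigma_n^2\theta$, and conditional laws given $W$ do not change. Since $K$ is strongly convex, there is a unique $\theta$ with $\nabla K(\theta)=y$, and this tilt makes $y$ the mean. If the average covariance of the $t_i$ is bounded below, boundedness of the summands gives $\nabla^2K\ge cnI$ on a fixed ball around zero. Hence
\begin{equation}\label{eq:tilt}
|\theta|\le C|y-\E[W]|/n
\end{equation}
whenever $|y-\E[W]|/n$ is below a small constant.

Call $g$ \emph{orthogonal to the record} if it is bounded, has mean zero in every cell, satisfies $\E_s[gt_s]=0$ in every trial, and satisfies $\E_s[g\mid X,Z]=0$ in every open trial.

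\begin{proposition}\label{prop:clt}
Under C4 and C5, if $g$ is orthogonal to the record, then $\mathbb G_ng\rightsquigarrow N(0,\|g\|^2)$ given $A$, along every sequence of rules with $\Pr[A]\ge e^{-L_n}$.
\end{proposition}

\begin{proof}
We first remove the remainders $\Delta=(\Delta_{sn})_s$. Given the data, the density of $W$ with the remainders, relative to its density without them, is
\[
\exp\{\Delta^\top x/\sigma_n-|\Delta|^2/(2\sigma_n^2)\},
\]
where $\sigma_nx$ is the deviation of $W$ from the linear part of the reports. Under either law, $|x|\le C\sqrt{L_n}$ and $|\Delta|=o(\sigma_n/\sqrt{L_n})$ outside a negligible event, and the ratio is then uniformly $1+o(1)$. The two selected laws therefore differ by $o(1)$ in total variation, and the ratio of the selection probabilities tends to one. We may take $\Delta=0$.

Let $\mathcal U$ denote the baseline data of the open trials. Stack the reports, writing $t_i$ for the contribution of individual $i$, and replace $t_i$ by $t_i-\E[t_i\mid\mathcal U]$. This changes neither the information in the record nor the orthogonality with $g$. We may now write $W=\sum_it_i+\sigma_n\xi$. Let $\Sigma$ be the average covariance of the $t_i$. On its kernel, $W$ is independent noise, which can be averaged out of the rule. We may thus assume that $\Sigma$ is nonsingular. If no coordinates remain, Lindeberg's theorem replaces Lemma \ref{lem:local} below.

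Put $\epsilon_n=C\sqrt{L_n/n}$, with $C$ large, and $g_i=g(O_i)$. By Hoeffding's inequality and the Gaussian tail bound, two statements hold outside a negligible event: $|W|\le n\epsilon_n$, and the average covariance of $(g_i,t_i)$ given $\mathcal U$ is within $\epsilon_n$ of $\operatorname{diag}(\|g\|^2,\Sigma)$.

Fix any sequence of values $\mathcal U$ and $W=y$ with these properties. Conditional on $\mathcal U$, tilt to make $y$ the mean. By \eqref{eq:tilt}, $|\theta|=O(\epsilon_n)$, so the average covariance changes by $o(1)$. Since $\E[g_i\mid\mathcal U]=0$, the tilted mean of $\sum_ig_i$ is
\[
\theta^\top\sum_i\E[g_it_i\mid\mathcal U]+O(n|\theta|^2)
=O(n\epsilon_n^2)=O(L_n)=o(\sqrt n).
\]
Lemma \ref{lem:local} now gives the stated limit conditional on the record. Because the sequence of values was arbitrary, convergence is uniform outside the negligible event. By \emph{C4}, the selected law is a mixture of these conditional laws, in which the negligible event has weight $o(e^{-L_n})/\Pr[A]\to0$.
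\end{proof}

\section*{eAppendix C\quad Validity and efficiency of the estimator}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Orthogonality.} Let $g$ be given by \eqref{eq:gr} with $(\gamma,\lambda)=(1,\lambda^*)$. In trial $s$, $g=b_sR+a_sD$, and \eqref{eq:identities} gives $\|g\|^2=V$. We have $\sum_s\pi_sf_sb_s=f_0$ and, for every $\lambda$,
\[
\sum_{s\ge1}\pi_s\E_s[g\,\lambda_s^\top t_s]
=\sum_{s\ge1}\pi_s\E_s[b_s\beta_s^\lambda+a_s\kappa_s^\lambda]
=d^\top\lambda-\lambda^{*\top}M\lambda=0.
\]
Because $a_s=0$ in open trials, $g$ is orthogonal to the record.

\emph{Expansion.} Let $U_i$ be \eqref{eq:estimator} with the true functions, so that $n^{-1}\sum_iU_i=\psi+n^{-1/2}\mathbb G_ng$. Condition on a training half for which the bounds in \emph{C6} hold. By \emph{C3}, the error of $\widehat\tau$ is also $O(\delta_n)$ in $L^2(f_0)$. In the other half, the differences $\widehat U_i-U_i$ are independent and bounded, with average second moment $O(\delta_n^2)$. Their average mean is
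\[
\E_0[\widehat\tau-\tau]+\sum_{s\ge1}\pi_s\E_s[\widehat b_s(\tau-\widehat\tau)]
=\sum_{s\ge1}\pi_s\E_s[(b_s-\widehat b_s)(\widehat\tau-\tau)]=O(\delta_n^2).
\]
By Bernstein's inequality, outside an event of probability $2e^{-2L_n}$, their sum is
\[
O\big(n\delta_n^2+\delta_n\sqrt{nL_n}+L_n\big)=o(\sqrt n).
\]
Apply this to both halves. Also apply Hoeffding's inequality to the averages of $(\widehat U_i-U_i)^2$, $U_i$ and $U_i^2$ in each half of each cell. Outside a negligible event, we obtain
\begin{equation}\label{eq:expansion}
\sqrt n(\widehat\psi-\psi)=\mathbb G_ng+o(1),\qquad \widehat V=V+o(1).
\end{equation}
Negligible events have vanishing probability given $A$. Proposition \ref{prop:clt} therefore proves the first assertions along every sequence of rules, and hence uniformly.

\emph{Local perturbations.} Let $P_n$ have score $h$, and let $\Pr_{P_n}[A]$ stay away from zero. By \eqref{eq:lan}, expansion \eqref{eq:expansion} still holds in probability given $A$. In each trial, let $h'$ be the least squares projection of $h$ on the coordinates of $t_s$ and, if the trial is open, all functions of $(X,Z)$. Put $h'=0$ in the target sample and $h''=h-h'$. Both functions are bounded, $h''$ is orthogonal to the record, and $\langle g,h'\rangle=0$.

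By \eqref{eq:lan} and \emph{C5}, $\Lambda_n=\Lambda_n'\exp(\mathbb G_nh'')+o_P(1)$, where $\Lambda_n'$ is a tight, nonnegative function of the record. Since $\Lambda_n$ is uniformly integrable, the product with both factors truncated at a large $N$ approximates $\Lambda_n$ arbitrarily well in $L^1$ as $n\to\infty$. Apply Proposition \ref{prop:clt} to linear combinations of $g$ and $h''$, with the rule $w_n\min(\Lambda_n',N)/N$. Under that rule, $(\mathbb G_ng,\mathbb G_nh'')$ has its usual centered Gaussian limit. Reweighting by the second factor and letting $N\to\infty$ shows that, under $P_n$ and given $A$,
\[
\mathbb G_ng\rightsquigarrow N(\langle g,h''\rangle,V).
\]
Finally,
\[
\langle g,h''\rangle=\langle g,h\rangle=\E_0[\tau h]+\sum_{s\ge1}\pi_s\E_s[b_s\delta]=\dot\psi(h).
\]
Thus $\sqrt n\{\widehat\psi-\psi(P_n)\}\rightsquigarrow N(0,V)$, and the Wald limits are selection-proof. Taking $h=0$ and $w_n=1$ gives equality in Theorem \ref{thm:lower}.
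\end{proof}

\section*{eAppendix D\quad Exponentially rare selection}

\begin{proof}[Proof of Theorem \ref{thm:rare}]
Put $\sigma=\log n$ and $k=\sum_sk_s$. Let $\mathcal T$ be the vector of totals and $\varphi_\sigma$ the $N(0,\sigma^2I)$ density. By \emph{C4}, it suffices to argue conditional on $W=y$, along any sequence with $|\theta|\le\Theta$, where $\theta=\theta(y)$.

\emph{Step 1: comparison with independent sampling.} Given $W=y$, the density of the data relative to sampling from $P^\theta$ is $\varphi_\sigma(y-\sigma^2\theta-\mathcal T)/p^\theta(y)$, where $p^\theta$ is the tilted density of $W$. Lemma \ref{lem:local}, applied along subsequences on which $\theta$ converges, gives $p^\theta(y)\ge cn^{-k/2}$. Events of $P^\theta$-probability $O(n^{-k})$ therefore have vanishing conditional probability. So does the event $|y-\sigma^2\theta-\mathcal T|>\sigma\log n$, on which the density tends uniformly to zero. We discard such events below.

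\emph{Step 2: the pilot.} Apply Hoeffding's inequality on a grid of mesh $1/n$ in $\{|l|\le\Theta\}$, and use Lipschitz continuity between grid points. The weighted pilot value of $F$ is uniformly within $C\log n/\sqrt n$ of $F(P^{\theta-l})$. Hence $l=\theta$ is feasible and $|\widehat\theta|\le|\theta|$. The definition of reach implies $|F(P^x)|\ge c|x|$ for $|x|\le2\Theta$. It follows that
\[
|\widehat\theta-\theta|\le C(\log n)^2/\sqrt n.
\]
Each acceptance probability is at least $e^{-2H|\widehat\theta|}$. The expected number accepted in each cell thus exceeds the required number by at least $cn_*$, and Hoeffding's inequality shows that enough individuals are accepted.

\emph{Step 3: the retained sample.} Condition on the pilot, all acceptance indicators, and the data of everyone not retained. Let $\mathcal T'$ be the totals of the retained individuals and $\mathcal T''=\mathcal T-\mathcal T'$. Given also $W=y$, the density of the retained sample relative to sampling from $P$ is proportional to
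\[
e^{-\widehat\theta^\top\mathcal T'}\varphi_\sigma(y-\mathcal T''-\mathcal T')
\ \propto\ \varphi_\sigma(y'-\mathcal T'),\qquad y'=y-\mathcal T''-\sigma^2\widehat\theta.
\]
This is exactly the law of a sample of size $n'$ from $P$ selected by the rule
\[
w'=\exp(-|y'-W'|^2/\sigma^2),\qquad W'=\mathcal T'+\sigma\xi/\sqrt2,
\]
because averaging $w'$ over $\xi$ gives $(\pi\sigma^2)^{k/2}\varphi_\sigma(y'-\mathcal T')$.

\emph{Step 4: the remaining selection is mild.} Let $\bar{\mathcal T}$ be the mean of the totals in a sample of size $n'$ from $P$. Under $P^\theta$, and with the conditioning of Step 3 other than $W=y$, the retained individuals are independent draws from $P^{\theta-\widehat\theta}$. Step 2 and Hoeffding's inequality give $|\mathcal T'-\bar{\mathcal T}|\le C\sqrt n(\log n)^2$. By Step 1,
\[
y'-\bar{\mathcal T}=(y-\sigma^2\theta-\mathcal T)+\sigma^2(\theta-\widehat\theta)+(\mathcal T'-\bar{\mathcal T})
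=O\{\sqrt n(\log n)^2\}
\]
with conditional probability tending to one.

Fix such a $y'$. Let $p$ be the density of $\mathcal T'+\sigma\xi$ under sampling from $P$, and let $\theta'$ tilt its mean to $y'$. The cumulant generating function of a centered variable is nonnegative, so \eqref{eq:tilt} and Lemma \ref{lem:local} give
\[
p(y')\ge e^{-|\theta'|\,|y'-\bar{\mathcal T}|}\,p^{\theta'}(y')\ge e^{-C(\log n)^4}.
\]
The rule $w'$ therefore has selection probability $(\pi\sigma^2)^{k/2}p(y')\ge e^{-(\log n')^5}$ for large $n$. Also $n'/n\ge e^{-2H\Theta}-o(1)$. Theorem \ref{thm:upper} applies to the retained sample along every sequence of such values $(n',y')$. Averaging over these values proves the stated limits.

\emph{Step 5: the last two assertions.} For each small $\epsilon>0$, Hoeffding's inequality, the Gaussian tail bound and \eqref{eq:tilt} give $\Pr[|\theta(W)|>\epsilon]\le Ce^{-c\epsilon^2n}$. Dividing by $\Pr[A]$ verifies the condition on $\theta(W)$ when $\Pr[A]\ge e^{-c'n}$ with $c'$ small. If $\log\Pr[A]=o(n)$, it shows that $\theta(W)\to0$ in probability given $A$. Then $\widehat\theta\to0$ and $n'/n\to1$.
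\end{proof}

\paragraph{Verification of the examples.} In (a), the derivative of the check in direction $\lambda$ consists of the values $f_s\kappa_s^\lambda$ and the differences $\beta_s^\lambda-\beta_{s'}^\lambda$ on shared strata, computed with $t_s$ centered within arms. It vanishes exactly when $Q(\lambda)=0$. The derivative is therefore injective, and zero is an isolated root.

In (b), tilting does not change the law of $X$ given $(Y,Z)$. Coordinate $s$ of the check depends only on $\theta_s$, vanishes at zero, and has derivative
\[
\frac{\Cov_s^\theta\{p_s(X),Y\mid Z=1\}}{e_s}+\frac{\Cov_s^\theta\{p_s(X),Y\mid Z=0\}}{1-e_s}.
\]
This is positive for every $\theta$ by the monotonicity assumption, so the check has every reach. At $\theta=0$ it equals $\E_s[p_s\kappa_s^\lambda]$ with $\lambda_s=1$. Hence the first term of \eqref{eq:Q} is positive definite, and $V<\infty$.

\end{document}
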